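# Sparse Linear Bandits with Few Informative Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse linear bandits, costly but informative actions can remove the polynomial dependence of the regret on the dimension. Existing guarantees need enough of them to form a well-conditioned design. We ask what a smaller number is worth. Let $s$ be the sparsity, $d$ the dimension and $n$ the horizon, and suppose there are $m=s+q$ random informative actions. For fixed $s$ and $m$, we show that the optimal worst-case Bayesian regret is

$$\min\Big\{n,\ \sqrt{dn},\ d^{\frac{2s}{3q+4}}\,n^{\frac{2q+2}{3q+4}}\Big\}$$

up to logarithmic factors, and that information-directed sampling (IDS) attains it. In particular, a polynomial improvement first appears at exactly $3s-1$ random informative actions. We also prove that no choice of $m$ informative actions guarantees a better rate than $m+1$ random ones. When $m\ge 5s$ and $n\le d$, none guarantees a better rate than $m$ random ones. The analysis replaces restricted eigenvalues by list decoding.

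## 1 Introduction

In a sparse linear bandit, the mean reward is a linear function of $d$ features, at most $s$ of which matter. On a general action set, sparsity does not remove the dimension. For constant $s$, the optimal regret is of order $\min(n,\sqrt{dn})$ up to logarithms [Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020]. When the actions support a well-conditioned design, Hao et al. [2020] showed that the rate $n^{2/3}$ becomes available. Hao et al. [2021] showed that IDS achieves the better of the two rates if optimal actions are sparse.

Hao et al. [2021] motivate IDS by an example with two kinds of actions. Ordinary actions may be optimal but reveal little. Informative actions are known to be bad, and there are $O(s\log(ed/s))$ of them, drawn at random. This number is chosen so that a restricted eigenvalue condition holds.

What happens with fewer? If their number stays bounded as $d$ grows, then some features take almost identical values on all informative actions, and their restricted eigenvalue tends to zero. One might expect such a set to be worthless. We show that it is worth a polynomial factor, and we compute the exponent.

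**Contributions** Our results are the following.

- We bound the Bayesian regret of IDS when $m$ random informative actions are added to an arbitrary finite action set (Theorem 1). No eigenvalue condition is needed, and optimal actions may be dense.
- We prove a matching lower bound for all fixed $s<m$ and every horizon (Theorem 2). It uses the ordinary actions from the example of Hao et al. [2021], on which their version of IDS turns out to be optimal up to logarithms.
- We prove a lower bound for *every* set of $m$ informative actions (Theorem 3). Careful design saves at most one action, and over a wide range of horizons it saves none.

## 2 Preliminary

Fix integers $1\le s\le d$ and $m>s$, and write $q=m-s$. The unknown parameter lies in

$$\Theta=\{\theta\in\mathbb R^d:\ \|\theta\|_0\le s,\ \|\theta\|_1\le 1/2\}.$$

The agent is given a finite nonempty set $\mathcal U\subset[-1,1]^d$ of *ordinary actions* and a *design* $X\in[-1,1]^{m\times d}$. The rows of $X$ are the *informative actions*. Playing $A_t$ in round $t$ yields

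$$Y_t=\langle A_t,\theta\rangle-c(A_t)+\eta_t .$$

The price $c$ is $0$ for ordinary actions and $1$ for informative ones, and the $\eta_t$ are independent standard Gaussians. An ordinary action is always optimal. A *random design* has independent entries, uniform on $[-1,1]$.

This is an $(s+1)$-sparse linear bandit in $\mathbb R^{d+1}$, with actions $(a,c(a))$ and parameter $(\theta,-1)$. The hard instances of Hao et al. [2020, 2021] have this form, with ordinary actions

$$\mathcal U_s=\{a\in\{-1,0,1\}^d:\ \|a\|_1=s\}.$$

Let $\theta$ be drawn from a known prior on $\Theta$. Let $x^*$ be an optimal ordinary action, with ties broken by a fixed rule. The Bayesian regret of a policy $\pi$ is

$$\mathfrak{BR}(n;\pi)=\mathbb E\Big[n\langle x^*,\theta\rangle-\sum_{t=1}^nY_t\Big].$$

Our results are stated in terms of

$$R_k=\min\Big\{n,\ \sqrt{dn},\ (d^sn^{k+1})^{\frac{2}{3k+4}}\Big\},\qquad k\ge1 .$$

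With $h=\min(n,d)$ we have $(nh)^{(3k+4)/4}\le n^{k+1}h^{(k+2)/2}$. Hence

$$R_k=\min(n,\sqrt{dn})\quad\text{whenever } k\le 2s-2. \tag{1}$$

**Notation** We write $\ell=\log(3dn)$ and $[d]=\{1,\dots,d\}$. The $j$th column of $X$ is $X_j$, and $X_S$ is the collection of columns indexed by $S$. The vector $\theta_S$ agrees with $\theta$ on $S$ and vanishes elsewhere. The history before round $t$ is $\mathcal F_t$. A subscript $t$ on a probability, expectation or mutual information means that it is computed under the posterior given $\mathcal F_t$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 3 Related work

*Table 1: Comparison with earlier results. Factors polynomial in $s$, $m$ and $\ell$ are omitted.*

| | Informative actions | Algorithm | Type | Rate |
|---|---|---|---|---|
| Abbasi-Yadkori et al. [2012] | none | optimism | frequentist | $\sqrt{dn}$ |
| Hao et al. [2020], Jang et al. [2022] | well conditioned | explore then commit | frequentist | $n^{2/3}$ |
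| Hao et al. [2021] | well conditioned | IDS | Bayesian | $\min(n^{2/3},\sqrt{dn})$ |
| Schwartz et al. [2025] | well conditioned | optimistic IDS | frequentist | $\min(n^{2/3},\sqrt{dn})$ |
| Theorem 1 | $s+q$, random | IDS | Bayesian | $R_q$ |
| Theorem 2 (fixed $s,q$) | $s+q$, random | any | lower bound | $R_q$ |
| Theorem 3 | $s+q$, arbitrary | any | lower bound | $R_{q+1}$ or $R_q$ |

**Sparse linear bandits** Conditioning is usually measured by $C_{\min}$, the largest minimum eigenvalue of the second-moment matrix of a distribution over actions. The bounds of Hao et al. [2021] and Schwartz et al. [2025] scale as $C_{\min}^{-1/3}n^{2/3}$ and assume sparse optimal actions. Jang et al. [2022] refine $C_{\min}$ and sharpen the lower bound. With $\mathcal U=\mathcal U_s$ and $m<d$, taking the trace over the kernel of $X$ gives $C_{\min}\le s/(d-m)$. So bounds based on $C_{\min}$ do not detect a small informative set. Hao et al. [2020] remark that a restricted eigenvalue can be used instead. We know of no earlier result that gives the regret as a function of the number of informative actions.

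**Information-directed sampling** IDS is due to Russo and Van Roy [2018], who consider information about either the optimal action or the parameter. We use the decoupling argument of Russo and Van Roy [2016] and the first-order optimality argument of Lattimore and György [2021]. As in Hao et al. [2021], cumulative information is bounded by the method of Yang and Barron [1999].

**Sparse recovery and list decoding** Stable sparse recovery needs order $s\log(d/s)$ measurements [Do Ba et al., 2010]. Abo Khamis et al. [2014] introduced list versions of sparse approximation and gave combinatorial bounds on list sizes. Short lists of candidate coordinates also appear in group testing [Indyk et al., 2010]. Our count of candidates in a random design follows the pattern of Zyablov and Pinsker [1981] and Erdős and Tetali [1990]. Our lower bound for arbitrary designs begins with outlier removal in the manner of Dunagan and Vempala [2004].

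## 4 Can a handful of informative actions help?

This section explains the rate informally. The proofs do not rely on it.

**Illustrative example** Take $s=1$, $m=2$ and $\theta=\varepsilon e_j$. After $T$ informative pulls, the agent knows the point $\varepsilon X_j\in\mathbb R^2$ to within $T^{-1/2}$. It therefore knows the direction of $X_j$ to within an angle $\rho=1/(\varepsilon\sqrt T)$. This leaves about $d\rho$ candidates for $j$, and ordinary actions can resolve them with regret $\sqrt{nd\rho}$. Ignoring the signal costs $n\varepsilon$. Equating $T$, $\sqrt{nd\rho}$ and $n\varepsilon$ gives regret $d^{2/7}n^{4/7}$. Two informative actions thus make the regret sublinear from $n=d^{2/3}$ onwards, rather than from $n=d$.

**Information-regret structure** In general there are about $d^s$ supports. Each spans a subspace of codimension $q$ in $\mathbb R^m$, so about $D=d^s\rho^q$ of them fit the data at relative accuracy $\rho$. For a target regret $R$, the relevant signal size is $R/n$, and the agent can afford $R$ informative pulls. This gives $\rho=n/R^{3/2}$, and solving $R=\sqrt{nD}$ gives the last term of $R_q$.

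The following relations, which are immediate from the definition of $R_k$, are used throughout:

$$R=R_k,\quad D=\frac{R^2}{n},\quad \rho_0=\frac{n}{R^{3/2}}\qquad\Longrightarrow\qquad 1\le D\le\min\{d,\ d^s\rho_0^k\}. \tag{2}$$

Moreover, $D=d^s\rho_0^k$ when the last term in $R_k$ is the smallest.

**The role of real-valued features** The gain comes from measuring a few numbers precisely. Sign-valued designs of bounded size cannot provide it.

**Claim 1.** *Let $s\ge2$, $d\ge128$ and $X\in\{-1,1\}^{m\times d}$ with $2^m\le d/2$. For some $\mathcal U$ and some prior, every policy has $\mathfrak{BR}(n;\pi)\ge\min(n,\sqrt{dn})/48$.*

The proof is in Appendix A.5.

## 5 Information-directed sampling

### 5.1 The policy

Let $\chi$ be a function of $\theta$, called the target. For an action $a$ with reward $Y_{t,a}$, set

$$\Delta_t(a)=\mathbb E_t[\langle x^*-a,\theta\rangle]+c(a)\in[0,2],\qquad I_t(a)=I_t(\chi;Y_{t,a}).$$

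Both extend linearly to distributions over actions. IDS samples $A_t$ from

$$\pi_t\in\arg\min_p\ \Delta_t(p)^2/I_t(p),$$

and plays an action with $\Delta_t(a)=0$ if one exists. We treat two cases together:

- **(I)** $\mathcal U=\mathcal U_s$ and $\chi=x^*$. This is the policy analyzed by Hao et al. [2021].
- **(II)** $\mathcal U$ is arbitrary and $\chi=\theta$.

In both cases $x^*$ is a function of $\chi$, and $\mathbb E_t[\theta\mid\chi]$ is $s$-sparse. In case (I), the latter holds because the support of $x^*$ contains that of $\theta$.

### 5.2 Bayesian regret bound

**Theorem 1 (Regret of IDS).** *With probability at least $1-1/d$, a random design has the following property. In cases (I) and (II), simultaneously for all admissible $\mathcal U$, all priors and all $n$,*

$$\mathfrak{BR}(n;\pi^{\mathrm{IDS}})\lesssim m\,(s\ell)^{3/2}\,R_q .$$

*Table 2: The three regimes when $m\ge3s-1$. By (1), the middle one is absent when $m\le3s-2$.*

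| Horizon | $n\le d^{\frac{2s}{q+2}}$ | $d^{\frac{2s}{q+2}}\le n\le d^{3-\frac{4(s-1)}{q}}$ | $n\ge d^{3-\frac{4(s-1)}{q}}$ |
|---|---|---|---|
| $R_q$ | $n$ | $d^{\frac{2s}{3q+4}}n^{\frac{2q+2}{3q+4}}$ | $\sqrt{dn}$ |

**Remark 1.** For $q=\lceil s\log (3d)\rceil$ we have $R_q\lesssim n^{2/3}$. So IDS has dimension-free regret, up to logarithms, with $O(s\log d)$ informative actions, even though $C_{\min}$ may be of order $s/d$.

**Remark 2.** In case (II), the proof uses only that prices are known numbers in $[0,1]$. With all prices zero, the bound applies to the usual sparse linear bandit on any finite subset of $[-1,1]^d$ that contains the rows of $X$.

**Proof of Theorem 1.** The argument has three steps, whose lemmas are proved in Appendix A. Let $\mu$ be uniform over the informative actions. Let $p_t$ be the posterior law of $x^*$, which is the Thompson sampling distribution.

**Step 1: A generic bound with two sources of information.** IDS makes use of both $p_t$ and $\mu$ without being told how to weigh them.

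**Lemma 1.** *Suppose $\alpha,\gamma,\varepsilon\ge0$ are constants such that, almost surely for all $t\le n$,*
$$\Delta_t(p_t)\le\sqrt{\alpha I_t(p_t)}+\sqrt{\gamma I_t(\mu)}+\varepsilon .$$
*Then $\mathfrak{BR}(n;\pi^{\mathrm{IDS}})\lesssim\sqrt{\alpha s\ell n}+(\gamma s\ell)^{1/3}n^{2/3}+n\varepsilon$.*

**Step 2: List decoding a random design.** The next lemma takes the place of a restricted eigenvalue condition. It says that the sparse vectors which fit a given observation are nearly supported on a short list of small sets.

**Lemma 2.** *Let $q\ge s$ and $1\le D\le d$. Put $\rho=\frac16(D/d^s)^{1/q}$ and $r=5sm\ell$. With probability at least $1-(3dn)^{-3}$, a random design satisfies the following. For every $y\in[-\frac12,\frac12]^m$ there is a family $\mathcal C$ of at most $rD$ subsets of $[d]$, each of size at most $r$, such that every $s$-sparse $v$ obeys*

$$\min_{C\in\mathcal C}\|v-v_C\|_1\le s\Big(\frac{\|Xv-y\|_2}{\rho\sqrt m}+\frac1n\Big).$$

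**Step 3: From lists to information.** Coordinates outside $C$ act as misspecification, whose effect can grow with the square root of the dimension of the model [Lattimore et al., 2020]. Merging the sets in $\mathcal C$ would therefore lose a factor $\sqrt D$. We avoid this by decoupling within each set.

**Lemma 3.** *For every design, $\Delta_t(p_t)\le\sqrt{\frac52dI_t(p_t)}$. For a design satisfying the conclusion of Lemma 2,*

$$\Delta_t(p_t)\le\sqrt{5r^2D\,I_t(p_t)}+\sqrt{10rs^2\rho^{-2}I_t(\mu)}+2s\sqrt r/n .$$

The regret is at most $2n$. By Lemma 1 and the first part of Lemma 3, it is also $\lesssim\sqrt{s\ell dn}$. This proves the theorem when $R_q=\min(n,\sqrt{dn})$.

Otherwise $q\ge2s-1\ge s$ by (1). Apply Lemma 2 with $D=R_q^2/n$. The equality case of (2) gives $6\rho=n/R_q^{3/2}$. Lemmas 1 and 3 then yield

$$\mathfrak{BR}(n;\pi^{\mathrm{IDS}})\lesssim r\sqrt{s\ell}\,R_q+s(r\ell)^{1/3}R_q+s\sqrt r\lesssim m(s\ell)^{3/2}R_q .$$

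The failure probabilities sum over $n$ to at most $1/d$. ∎

## 6 Lower bounds

### 6.1 Random designs

**Theorem 2 (The rate is sharp).** *For all $s<m$ there are $c_0,d_0>0$, depending only on $s$ and $m$, such that the following holds for all $d\ge d_0$ and all $n$. Let $\mathcal U=\mathcal U_s$. With probability at least $0.99$ over a random design, there is a prior under which every policy has $\mathfrak{BR}(n;\pi)\ge c_0R_q$.*

The proof is in Appendix A.6. Like our other lower bounds, it finds a prior on which the informative actions have almost constant means, and then applies the following reduction.

**Lemma 4.** *Let $1\le R\le n$, $Q\ge4$, $g=R/(Qn)$ and $N\ge\max\{32,\ 8R^2/(nQ^2)\}$. Suppose a prior on $\Theta$ and a vector $y\in\mathbb R^m$ satisfy:*

1. *$\|X\theta-y\|_\infty\le R^{-1/2}$ almost surely;*
2. *$\max_{a\in\mathcal U}\langle a,\theta\rangle\ge g$ almost surely;*
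3. *$\mathbb E\langle a,\theta\rangle^2\le g^2/N$ for every $a\in\mathcal U$.*

*Then every policy has $\mathfrak{BR}(n;\pi)\ge R/(8Q)$.*

### 6.2 Arbitrary designs

Theorem 1 provides one design that works for all $\mathcal U$. We now show that no design has a substantially better guarantee of this kind.

**Theorem 3 (Design saves at most one action).** *Let $X\in[-1,1]^{m\times d}$ be arbitrary.*

*(a) For every $n$ there are $\mathcal U$ and a prior under which every policy has $\mathfrak{BR}(n;\pi)\gtrsim(m\ell)^{-16}R_{q+1}$.*

*(b) If $n^{q-1}\le d^{3q+4-7s}$, the same holds with $R_q$ in place of $R_{q+1}$.*

*In both parts, the actions in $\mathcal U$ are $1$-sparse.*

The condition in (b) holds whenever $m\ge5s$ and $n\le d$. For $s=1$ it holds whenever $n\le d^3$, and $R_{q+1}=R_q$ for larger $n$. In these cases, random designs are optimal up to factors polynomial in $m$ and $\ell$.

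**Corollary 1 (How many informative actions are needed).** *Consider the worst-case regret over $\mathcal U$ and the prior, as $d\to\infty$.*

1. *Fix $s$ and $m$. If $m\le3s-3$, no design improves on $\min(n,\sqrt{dn})$ by more than logarithmic factors at any horizon. The same holds for a random design when $m=3s-2$, in the sense of Theorem 2. If $m\ge3s-1$, a random design improves on it by a power of $d$ at $n=d$.*
2. *Let $s\le\operatorname{polylog}d$. To guarantee regret $n^{2/3}\operatorname{polylog}d$ for all $n\le d$, it suffices to have $O(s\log d)$ informative actions, and it is necessary to have $\Omega(s\log d/\log\log d)$.*

*Proof.* At $n=d$ we have $R_k=\min\{d,\ d^{\frac23+\frac{6s-2}{9k+12}}\}$. The second exponent is below $1$ exactly when $k\ge2s-1$. Together with (1) and Theorems 1–3, this gives the first part. In the second part, sufficiency is Remark 1. For necessity we may assume $m\le s\log d$, so that $(m\ell)^{16}$ is polylogarithmic. Theorem 3(a) then forces $\frac{6s-2}{9q+21}\log d=O(\log\log d)$. ∎

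**Proof of Theorem 3.**

**Step 1: Every design has a long list.** By pigeonhole, many sparse vectors have almost the same image under $X$. This is not enough, since $M$ sparse vectors can live on about $M^{1/s}$ coordinates. We need many different coordinates. The idea is to use cancellation: if all lists are short, then one can build a large family in which two vectors with close images cannot share their first coordinate.

**Lemma 5.** *Let $P=2000(m\ell)^5$, $d\ge P$ and $1/n\le\rho\le\tau\le1$. For $y\in\mathbb R^m$, let $\Lambda(y)$ be the set of $j\in[d]$ for which some $s$-sparse $v$ satisfies*

$$\|Xv-y\|_2\le\rho,\qquad |v_j|\ge1,\qquad\|v\|_1\le8s^2 .$$

*Then for every design,*

$$\max_y|\Lambda(y)|\ge\min\Big\{\frac{\tau d}{P},\ \frac{d^s\rho^{q+1}}{\tau P^m}\Big\}.$$

**Step 2: Choosing the parameters.** Extra informative actions do not change the optimal reward, so they can only help the agent. If $q<2s-3$, append zero rows until $q=2s-3$. This at most triples $m$, and by (1), part (a) for the new design implies both parts for the old one. We may therefore assume $q\ge2s-3$, which gives $m\le3q$.

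Let $k=q+1$ in part (a) and $k=q$ in part (b). Take $R,D,\rho_0$ from (2), and set $Q=64sP^3$ and $g=R/(Qn)$.

Suppose first that $d<Q$, so that $R\le\sqrt{Qn}$. Take $\mathcal U=\{\pm e_1\}$ and $\theta=\pm e_1/(4\sqrt n)$ with equal probability. The two laws of the history have relative entropy at most $1/8$, and hence total variation distance at most $1/4$. In each round, the agent loses at least $1/(2\sqrt n)$ with probability at least $3/8$. Its regret is at least $3\sqrt n/16$, which suffices.

Now let $d\ge Q$. We claim that there are a vector $y$, a set $J$ with $|J|\ge2s\max\{32,8D/Q^2\}$, and $s$-sparse vectors $(v^j)_{j\in J}$ such that

$$\|Xv^j-y\|_\infty\le Q\rho_0,\qquad|v^j_j|\ge1,\qquad\|v^j\|_1\le8s^2. \tag{3}$$

If $Q\rho_0\ge1$, take $y=0$, $J=[d]$ and $v^j=e_j$. Otherwise apply Lemma 5 with $\rho=Q\rho_0\ge n^{-1/2}$, using $\tau=1$ in part (a) and $\tau=\rho$ in part (b). In both parts, the second term of the minimum is

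$$d^s\rho^k/P^m\ge D(Q/P^3)^k\ge64sD .$$

In part (a), the first term is $d/P$, which is large enough because $d\ge\max(Q,D)$. In part (b), the hypothesis gives

$$R^{7/2}\le(d^{7s}n^{7q+7})^{1/(3q+4)}\le dn^2 .$$

This says that $D\le\rho_0d$, so the first term is at least $QD/P\ge64sD$. The claim follows.

**Step 3: Embedding a multi-armed bandit.** Join distinct $i,j\in J$ if $v^j_i\ne0$ or $v^i_j\ne0$. This graph has at most $(s-1)|J|$ edges. By Turán's theorem, it has an independent set $J'$ of size $N\ge|J|/(2s)$.

Let $\mathcal U=\{e_j/v^j_j:j\in J'\}$, and let $\theta=gv^j$ for a uniformly random $j\in J'$. Then $\theta\in\Theta$. The ordinary action indexed by $j$ has mean $g$, and all other ordinary actions have mean $0$. By (3), $\|X\theta-gy\|_\infty\le gQ\rho_0=R^{-1/2}$. Lemma 4 gives regret at least $R/(8Q)\gtrsim(m\ell)^{-16}R$. ∎

## 7 Conclusion

We determined the value of any fixed number of random informative actions in a sparse linear bandit, and showed that IDS extracts it. Such actions need not identify the support, since it is enough that they shorten the list of candidates.

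For arbitrary designs, a gap of one action remains at some horizons. When $s\ge2$ and $m\ge3s-1$, the gap is confined to $d^{3-7(s-1)/(q-1)}<n<d^{3-4(s-1)/(q+1)}$. We also do not know whether $3s-2$ carefully chosen actions can help. We have not optimized the polynomial factors in $s$, $m$ and $\ell$, and we make no claim of computational efficiency.

## A Proofs

### A.1 Proof of Lemma 1

Fix $t$, and write $\Delta=\Delta_t(\pi_t)$ and $I=I_t(\pi_t)$. We show that

$$\Delta\le\sqrt{12\alpha I}+(576\gamma I)^{1/3}+12\varepsilon . \tag{4}$$

We may assume $\Delta>0$. Then every action has positive expected regret, so $I_t(p_t)>0$ by the first part of Lemma 3. The minimal ratio is therefore finite, and $I>0$.

For any distribution $p$, differentiating the logarithm of the ratio at $\pi_t$ in the direction $p-\pi_t$ gives

$$2\Delta_t(p)/\Delta\ge1+I_t(p)/I .$$

With $z=I/\Delta$, it follows that $\Delta\le2\Delta_t(p_t)$, $I_t(p_t)\le2z\Delta_t(p_t)$ and $I_t(\mu)\le4z$. The hypothesis now gives

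$$\Delta_t(p_t)\le\sqrt{2\alpha z\Delta_t(p_t)}+2\sqrt{\gamma z}+\varepsilon\le\tfrac12\Delta_t(p_t)+\alpha z+2\sqrt{\gamma z}+\varepsilon .$$

Thus $\Delta\le4\alpha z+8\sqrt{\gamma z}+4\varepsilon$. One of these three terms is at least $\Delta/3$, which proves (4).

By the chain rule, data processing and Lemma 8,

$$\sum_{t\le n}\mathbb E\,I_t(\pi_t)=I(\chi;\mathcal F_{n+1})\le I(\theta;\mathcal F_{n+1})\le2s\ell .$$

Summing (4) over $t$ and applying Jensen's inequality completes the proof. ∎

### A.2 Proof of Lemma 2

**Step 1: A small-ball bound.** We first show that for any fixed subspace $V\subset\mathbb R^m$ of dimension at most $s$,

$$\mathbb P\big(\operatorname{dist}(X_j,V)<\rho\sqrt m\big)\le(6\rho)^q=D/d^s. \tag{5}$$

Let $W$ be a $q\times m$ matrix whose rows are orthonormal and orthogonal to $V$. Since $m\le2q$, the Cauchy–Binet formula gives a $q\times q$ minor of $W$ of absolute value at least $\binom mq^{-1/2}\ge2^{-q}$. Conditioning on the entries of $X_j$ outside this minor shows that $WX_j$ has density at most $1$. A ball of radius $\rho\sqrt m$ in $\mathbb R^q$ has volume at most $(2\pi em/q)^{q/2}\rho^q\le(6\rho)^q$. This proves (5).

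**Step 2: A fixed observation.** Fix $y$. Call a pair $(j,S)$, with $j\in S\subset[d]$ and $|S|=s$, *plausible* if

$$\operatorname{dist}\big(X_j,\operatorname{span}(y,X_{S\setminus\{j\}})\big)<\rho\sqrt m .$$

Consider any fixed collection of $M$ pairs. Suppose its plausible members have at least $sN$ distinct first entries. Then we can greedily select plausible pairs $(j_1,S_1),\dots,(j_N,S_N)$ with $j_h\notin S_1\cup\dots\cup S_{h-1}$ for every $h$.

For a fixed sequence with this property, all $N$ pairs are plausible with probability at most $(D/d^s)^N$. Indeed, conditioning on all columns except $X_{j_N}$ determines the first $N-1$ events, so we can apply (5) and induct. For each unordered set of $N$ pairs that admits such an ordering, fix one. A union bound over these sets shows that the probability of at least $sN$ distinct first entries is at most

$$\binom MN\Big(\frac D{d^s}\Big)^N\le\Big(\frac{eMD}{Nd^s}\Big)^N. \tag{6}$$

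Let $L(y)$ be the set of first entries of all plausible pairs. Let $L_i(y)$ be the set of first entries of plausible pairs $(j,S)$ with $i\in S\setminus\{j\}$.

For $L(y)$, apply (6) with $M\le d^s$ and $N=\lceil4m\ell D\rceil$. For $L_i(y)$, apply it with $M\le d^{s-1}$ and $N=\lceil4m\ell\rceil$, and recall that $D\le d$. Since $4m\ell\ge e^2$, each probability is at most $e^{-4m\ell}$. So outside an event of probability $(d+1)e^{-4m\ell}$,

$$|L(y)|+1\le rD\qquad\text{and}\qquad|L_i(y)|+1\le r\ \text{ for all }i. \tag{7}$$

**Step 3: All observations.** Take an $\ell_\infty$-net of $[-\frac12,\frac12]^m$ with radius $\rho/n$ and at most $(n/\rho)^m\le(6dn)^m$ points. Since $m\ge2$, the probability that (7) fails somewhere on the net is at most

$$(d+1)(6dn)^m(3dn)^{-4m}\le(3dn)^{-3}.$$

Given $y$, let $y'$ be a nearest net point. Let $\mathcal C$ consist of $\emptyset$ and the sets $\{i\}\cup L_i(y')$ for $i\in L(y')$.

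Let $v$ be supported in a set $S$ of size $s$, and put

$$b=\frac{\|Xv-y'\|_2}{\rho\sqrt m}\le\frac{\|Xv-y\|_2}{\rho\sqrt m}+\frac1n .$$

If $|v_j|>b$, dividing $Xv-y'$ by $v_j$ shows that $(j,S)$ is plausible for $y'$. If no entry of $v$ exceeds $b$ in absolute value, take $C=\emptyset$. Otherwise pick $i$ with $|v_i|>b$. Then $i\in L(y')$, and every other such index lies in $L_i(y')$, so take $C=\{i\}\cup L_i(y')$. In both cases $\|v-v_C\|_1\le sb$. ∎

### A.3 Proof of Lemma 3

All expectations in this proof are under the posterior at time $t$. Let $\bar\theta=\mathbb E\theta$, $v=\mathbb E[\theta\mid\chi]$ and $\xi=v-\bar\theta$. Let $\chi'$ be an independent copy of $\chi$, with optimal action $x'$. Since $x^*$ is a function of $\chi$ and has the same law as $x'$,

$$\Delta_t(p_t)=\mathbb E\langle x^*,\xi\rangle .$$

Lemma 6 gives

$$\mathbb E\langle x',\xi\rangle^2\le\tfrac52I_t(p_t),\qquad\tfrac1m\mathbb E\|X\xi\|_2^2\le\tfrac52I_t(\mu). \tag{8}$$

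The first claim follows from Lemma 7 in dimension $d$.

For the second, take the family $\mathcal C$ for $y=X\bar\theta$. Let $\kappa\in\mathcal C$ minimize $\|v-v_\kappa\|_1$, with a fixed rule for ties, and call the minimum $b$. Both $\kappa$ and $b$ are functions of $\chi$. Let $\kappa'$ correspond to $\chi'$. Since $v$ is $s$-sparse, Lemma 2 and (8) give

$$(\mathbb Eb^2)^{1/2}\le s\Big(\rho^{-1}\sqrt{\tfrac52I_t(\mu)}+\frac1n\Big). \tag{9}$$

For each $C$ with $w_C=\mathbb P(\kappa=C)>0$, define

$$V_C=\mathbb E[\langle x',\xi\rangle^2\mid\kappa=\kappa'=C],\qquad b_C=\mathbb E[b^2\mid\kappa=C]^{1/2}.$$

On $\{\kappa=C\}$, the vector $\zeta=v_C-\bar\theta$ lies in a fixed subspace of dimension at most $r+1$. Also $|\langle a,\xi-\zeta\rangle|\le b$ for every action $a$. Lemma 7 under the conditional law, followed by the triangle inequality in $L^2$, yields

$$\mathbb E[\langle x^*,\xi\rangle\mid\kappa=C]\le\sqrt{r+1}\,\big(\sqrt{V_C}+b_C\big)+b_C\le\sqrt{2rV_C}+2\sqrt r\,b_C .$$

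Average this over $C$. By Cauchy–Schwarz,

$$\sum_Cw_C\sqrt{V_C}\le\Big(rD\sum_Cw_C^2V_C\Big)^{1/2}\le\big(rD\,\mathbb E\langle x',\xi\rangle^2\big)^{1/2},\qquad\sum_Cw_Cb_C\le(\mathbb Eb^2)^{1/2}.$$

Substituting (8) and (9) completes the proof. ∎

### A.4 Proof of Lemma 4

We use a change of measure, as in Hao et al. [2020]. Let $T=\lfloor R/8\rfloor$. Call round $t$ *good* if $A_t$ is ordinary and $\langle A_t,\theta\rangle\ge g/2$. Every other round has gap at least $g/2$, and every informative pull has gap at least $1/2$.

Let $G$ be the event that there are at most $T$ informative pulls and at least $n/2$ good rounds. Outside $G$, the gaps sum to at least $\min(R/16,\ ng/4)=R/(4Q)$. It therefore suffices to show that $G$ has probability at most $1/2$.

Modify the policy so that, when it is about to make informative pull number $T+1$, it switches permanently to a fixed ordinary action. Let $\mathbb P$ be the joint law of $\theta$ and the history under the modified policy. Let $G'$ be the event of at least $n/2$ good rounds. The probability of $G$ under the original policy is at most $\mathbb P(G')$.

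Define a reference law $\mathbb P_0$ as follows. The modified policy faces the environment in which ordinary actions have mean $0$ and informative action $i$ has mean $y_i-1$. Independently, $\theta$ is drawn from the prior.

Under $\mathbb P_0$, each round is good with probability at most $4/N$, by condition 3 and Markov's inequality. Hence $\mathbb P_0(G')\le8/N\le1/4$. By the chain rule and conditions 1 and 3,

$$D_{\mathrm{KL}}(\mathbb P_0\|\mathbb P)\le\frac12\Big(\frac{ng^2}{N}+\frac TR\Big)\le\frac18 .$$

Pinsker's inequality gives $\mathbb P(G')\le1/2$. ∎

### A.5 Proof of Claim 1

There are at most $d/2$ distinct columns, so there are $N\ge d/4$ disjoint pairs $(i,j)$ with $X_i=X_j$. Let $R=\min(n,\sqrt{dn})$, $Q=6$ and $g=R/(Qn)$. Let $\theta=g(e_i-e_j)$ for a uniformly chosen pair, and let $\mathcal U$ consist of the vectors $e_i$ for the first index of each pair. Then $X\theta=0$, and Lemma 4 applies with $y=0$. ∎

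### A.6 Proof of Theorem 2

Constants in this proof depend only on $s$ and $m$. Take $R,D,\rho_0$ from (2) with $k=q$. For a constant $Q\ge4$ chosen below, let $g=R/(Qn)$ and $\rho=\min(1,Q\rho_0)$.

**Step 1: Bounding the overlap.** Fix $s$ disjoint blocks of $d'=\lfloor d/s\rfloor$ coordinates. Form a random vector $w$ by choosing one coordinate uniformly from each block and giving it a uniform value in $[1,2]$, all independently. Let $S$ be its support, and let $(w',S')$ be an independent copy.

Partition $[-2s,2s]^m$ into $K\le(5s/\rho)^m$ cubes of side at most $\rho$. For a fixed design, set

$$\Omega=\sum_{\text{cubes }\Gamma}\ \sum_{j=1}^d\mathbb P(Xw\in\Gamma,\ j\in S)^2\le\mathbb E\big[|S\cap S'|\,\mathbf 1\{\|X(w-w')\|_\infty\le\rho\}\big].$$

For a fixed $v\neq0$ and a random design, $\mathbb P(\|Xv\|_\infty\le\rho)\le\min(1,\rho/\|v\|_\infty)^m$. If $S\ne S'$, then $\|w-w'\|_\infty\ge1$. Since $\mathbb E|S\cap S'|=s/d'$, these pairs contribute at most $s\rho^m/d'$ to the mean of $\Omega$ over designs.

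The event $S=S'$ has probability $(d')^{-s}$. Conditionally on it, $U=\|w-w'\|_\infty$ satisfies $\mathbb P(U\le u)\le(2u)^s$, so

$$\mathbb E\min(1,\rho/U)^m\le\int_0^1(2\rho z^{-1/m})^s\,dz=(2\rho)^s\,\frac mq .$$

Therefore $\mathbb E[K\Omega]\le C_1(d^{-1}+d^{-s}\rho^{-q})$. By Markov's inequality, with probability at least $0.99$ we have $K\Omega\le1/M$, where $M=c_1\min(d,d^s\rho^q)$. Fix such a design.

**Step 2: Constructing the prior.** We have $\sum_\Gamma\mathbb P(Xw\in\Gamma)^2\ge1/K$. So there is a cube $\Gamma$ of positive probability for which the numbers $\omega_j=\mathbb P(j\in S\mid Xw\in\Gamma)$ satisfy $\sum_j\omega_j^2\le1/M$.

Call $j$ heavy if $\omega_j>2/M$. The sum of $\omega_j$ over heavy indices is at most $1/2$. Condition $w$ on the event that $Xw\in\Gamma$ and $S$ contains no heavy index. Under this law, each coordinate belongs to $S$ with probability at most $4/M$.

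Let $\theta=(g/s)w$. Then $\max_{a\in\mathcal U_s}\langle a,\theta\rangle=\|\theta\|_1\in[g,2g]$, so $\theta\in\Theta$. The vector $X\theta$ lies in a fixed cube of side at most $g\rho\le R^{-1/2}$. For $a\in\mathcal U_s$,

$$\mathbb E\langle a,\theta\rangle^2\le2g\,\mathbb E|\langle a,\theta\rangle|\le2g\cdot s\cdot\frac{2g}{s}\cdot\frac4M=\frac{16g^2}{M}.$$

By (2), $M\ge c_1\min(d,QD)$ and $1\le D\le d$. Hence $M/16\ge\max\{32,8D/Q^2\}$ once $Q$ and $d_0$ are large enough. Lemma 4 with $N=M/16$ gives regret at least $R/(8Q)$. ∎

### A.7 Proof of Lemma 5

Let $N=\max_y|\Lambda(y)|$ and $\beta=4m\ell$. We assume $N<\tau d/P$ and prove that $N\ge d^s\rho^{q+1}/(\tau P^m)$.

**Step 1: Removing outliers.** For $E\subset[d]$, let $\Sigma_E=\rho^2I+\frac1d\sum_{j\in E}X_jX_j^\top$. Start from $E=[d]$, and repeatedly delete an index $j\in E$ with $X_j^\top\Sigma_E^{-1}X_j>\beta$.

Each deletion multiplies the determinant by $1-X_j^\top\Sigma_E^{-1}X_j/d\le e^{-\beta/d}$. The trace never exceeds $2m$, so the determinant stays in $[\rho^{2m},2^m]$. Since $\log(2/\rho^2)\le2\ell$, the process stops with $|E|\ge d/2$.

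Let $\Sigma$ be the final matrix. Write $f_1,\dots,f_m$ for its orthonormal eigenvectors and $\sigma_1^2\ge\dots\ge\sigma_m^2$ for its eigenvalues, so that $\rho\le\sigma_i\le\sqrt{2m}$. The vectors $Z_j=\Sigma^{-1/2}X_j$ satisfy

$$\|Z_j\|_2^2\le\beta\quad(j\in E),\qquad\frac1d\sum_{j\in E}Z_jZ_j^\top=I-\rho^2\Sigma^{-1}.$$

Suppose $\sigma_k\ge3\rho$, and let $z$ be a unit vector in $\operatorname{span}(f_1,\dots,f_k)$. Then $\frac1d\sum_{j\in E}\langle z,Z_j\rangle^2\ge3/4$. Terms with $|\langle z,Z_j\rangle|<1/2$ contribute at most $1/4$, so

$$\big|\{j\in E:\ |\langle z,Z_j\rangle|\ge1/2\}\big|\ge d/(2\beta). \tag{10}$$

**Step 2: Building a large family.** Let $h_1=3\tau/\sigma_1$, and let $h_k=3\rho/\sigma_k$ for $2\le k\le s$. Define the grids

$$G_k=\{3k,\ 3k+h_k,\ 3k+2h_k,\dots\}\cap[3k,3k+1].$$

Then $|G_k|\ge1/h_k$. The difference set $G_1-G_1$ has at most $1+2/h_1\le2\sqrt m/\tau$ elements. Call $k$ *active* if $|G_k|\ge2$, which implies $\sigma_k\ge3\rho$.

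Let $\mathcal W$ be the set of all vectors $w=\sum_{k=1}^su_ke_{j_k}$ obtained by choosing $(j_k,u_k)\in E\times G_k$ for $k=1,\dots,s$ in turn, subject to three rules.

- **(i)** $j_k\notin\{j_1,\dots,j_{k-1}\}$.
- **(ii)** If $k$ is active, then $|\langle z_k,Z_{j_k}\rangle|\ge1/2$. Here $z_k$ is a unit vector in $\operatorname{span}(f_1,\dots,f_k)$ orthogonal to $Z_{j_1},\dots,Z_{j_{k-1}}$, fixed as a function of $j_1,\dots,j_{k-1}$.
- **(iii)** If $k\ge2$, then $j_k\notin\Lambda\big(uX_{j_1}+\sum_{1<i<k}u_iX_{j_i}\big)$ for every $u\in G_1-G_1$.

Rules (i) and (iii) exclude at most $s+2\sqrt m\,N/\tau\le3md/P\le d/(4\beta)$ indices. By (10) and $|E|\ge d/2$, at least $d/(4\beta)$ choices of $j_k$ remain at every stage. Different sequences give different vectors, because the grids lie in disjoint intervals. Hence

$$|\mathcal W|\ge\Big(\frac{d}{12\beta}\Big)^s\,\frac{\sigma_1\cdots\sigma_s}{\tau\rho^{s-1}}. \tag{11}$$

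Every $w\in\mathcal W$ has $\|w\|_1\le4s^2$.

**Step 3: Separation.** Let $w,w'\in\mathcal W$ satisfy $j_1=j_1'$ and $\|X(w-w')\|_2\le\rho$. We claim that $w=w'$.

We first show that $j_k=j_k'$ for $k=s,s-1,\dots,2$. Assume $j_i=j_i'$ for all $i>k$, and put

$$y=(u_1-u_1')X_{j_1}+\sum_{1<i<k}u_iX_{j_i},\qquad v=\sum_{i\ge2}u_i'e_{j_i'}-\sum_{i\ge k}u_ie_{j_i}.$$

Then $Xv-y=X(w'-w)$ and $\|v\|_1\le8s^2$. The support of $v$ lies in $\{j_2',\dots,j_s'\}\cup\{j_k\}$, so $v$ is $s$-sparse. Rule (iii) says that $j_k\notin\Lambda(y)$, and therefore

$$|w'_{j_k}-u_k|=|v_{j_k}|<1 .$$

The only entry of $w'$ in the interval $(3k-1,3k+2)$ is the one at $j_k'$. Thus $j_k=j_k'$.

Now suppose $w\ne w'$, and let $k$ be the largest index with $u_k\ne u_k'$. Then $k$ is active, and rule (ii) gives

$$\big|\langle z_k,\Sigma^{-1/2}X(w-w')\rangle\big|=|u_k-u_k'|\,|\langle z_k,Z_{j_k}\rangle|\ge\frac{h_k}2\ge\frac{3\rho}{2\sigma_k}.$$

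The left side is at most $\|\Sigma^{-1/2}z_k\|_2\,\rho\le\rho/\sigma_k$. This contradiction proves the claim.

**Step 4: Counting.** For $w\in\mathcal W$ we have $|\langle f_i,Xw\rangle|\le4s^2\sqrt\beta\,\sigma_i$ for every $i$. So the points $Xw$ are covered by at most

$$\prod_{i=1}^m\frac{9s^2\sqrt{\beta m}\,\sigma_i}{\rho}$$

cubes of side $\rho/\sqrt m$ aligned with the $f_i$.

Fix such a cube and a point $y$ in it. If $Xw$ lies in the cube, then $w$ itself witnesses $j_1\in\Lambda(y)$. By Step 3, different such $w$ have different $j_1$. Each cube therefore accounts for at most $N$ members of $\mathcal W$. Together with (11), this gives

$$N\ge\frac{d^s\rho^{q+1}}{\tau}\,(12\beta)^{-s}\big(9s^2\sqrt{\beta m}\big)^{-m}\prod_{i>s}\sigma_i^{-1}\ge\frac{d^s\rho^{q+1}}{\tau P^m},$$

since $12\beta\cdot9s^2\sqrt{\beta m}\cdot\sqrt{2m}\le P$. ∎

## B Supporting lemmas

The following facts are standard [Russo and Van Roy, 2016; Yang and Barron, 1999]. We include proofs to fix the constants.

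**Lemma 6.** *For every action $a$, $I_t(a)\ge\frac25\,\mathbb E_t\langle a,\mathbb E_t[\theta\mid\chi]-\mathbb E_t\theta\rangle^2$.*

*Proof.* Since $|\langle a,\theta\rangle|\le1/2$, the centered reward is sub-Gaussian under $\mathbb P_t$ with variance proxy $5/4$. By the Donsker–Varadhan formula, any law that shifts its mean by $u$ has relative entropy at least $\frac25u^2$ with respect to it. Apply this to the law of the reward given $\chi$, and average over $\chi$. ∎

**Lemma 7.** *Let $a$ and $\zeta$ be bounded random vectors, with $\zeta$ in a fixed subspace of dimension $k$. Let $a'$ have the law of $a$ and be independent of $\zeta$. Then $\mathbb E\langle a,\zeta\rangle\le(k\,\mathbb E\langle a',\zeta\rangle^2)^{1/2}$.*

*Proof.* Let $M=\mathbb E\zeta\zeta^\top$, with pseudoinverse $M^+$. Almost surely $\zeta$ lies in the range of $M$, so Cauchy–Schwarz gives $\mathbb E\langle a,\zeta\rangle\le(\mathbb E\,a^\top Ma)^{1/2}(\mathbb E\,\zeta^\top M^+\zeta)^{1/2}$. The two expectations equal $\mathbb E\langle a',\zeta\rangle^2$ and $\operatorname{rank}M\le k$. ∎

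**Lemma 8.** *For every policy and every prior on $\Theta$, $I(\theta;\mathcal F_{n+1})\le2s\ell$.*

*Proof.* The set $\Theta$ has an $\ell_1$-net $\mathcal N$ of radius $n^{-1/2}$ with at most $d^s(1+\sqrt n)^s$ points. Let $\mathbb P_\theta$ be the law of the history given $\theta$, and let $\bar{\mathbb P}$ be the average of these laws over $\mathcal N$. If $\theta'$ is a net point nearest to $\theta$, then

$$D_{\mathrm{KL}}(\mathbb P_\theta\|\bar{\mathbb P})\le\log|\mathcal N|+D_{\mathrm{KL}}(\mathbb P_\theta\|\mathbb P_{\theta'})\le s\ell+\tfrac12 .$$

The mutual information is at most the prior mean of the left side. ∎
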